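# The Price of Regression in Sequential Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential independence test can bet on a classifier that tells observed pairs from swapped ones, or on the loss of a regressor that predicts one variable from the other. Podkopaev and Ramdas proposed both designs and asked how the second can be improved, for instance through better scaling factors. We answer this question in the minimax sense for $\gamma$-Hölder alternatives with $d$ features and a scalar response. Regression-based tests reach the optimal rate if and only if $\gamma\le (d-1)/4$. Otherwise they need polynomially more data, however the regressors, scaling factors and betting fractions are chosen, and even if an arbitrary classifier is trained on the residuals. We determine their sample complexity up to constants for every $\gamma\neq d/4$. It is attained by the original payoff, with new regressors and much larger scaling factors. The same method gives sharp rates for classifiers with a limited number of parameters.

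## 1 Introduction

Predictive tests turn a learning algorithm into evidence against a null hypothesis. For sequential independence testing, Podkopaev and Ramdas [12] do this in two ways. Seq-C-IT learns a classifier that separates $P_{XY}$ from $P_X\times P_Y$. Seq-R-IT learns to predict $Y$ from $X$ and bets that swapping two responses increases the loss. Seq-R-IT was the weaker test in their experiment, and its improvement is left open [12, Appendix A.2]. We ask how much any improvement can achieve.

Both tests build on the kernel betting strategies of [11, 15]. Bets on losses are also used for conditional independence by Shaer et al. [14]. Reyero-Lobo et al. [13] recently studied the evidence lost by reducing the data to losses, and found log-optimal bets for a fixed predictor. To our knowledge, no lower bound is known that holds for every way of learning the predictor.

The benchmark is the minimax rate of batch independence testing [2, 8, 9]. For goodness-of-fit and two-sample problems, Gerber et al. [6] showed that batch tests based on unrestricted classifiers attain the minimax rates over smooth densities. The closest lower bound is that of Diakonikolas et al. [4] for uniformity testing with limited memory; see Remark 1.

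**Problem Setup.** Fix $d\ge1$, $\gamma>0$ and $L\ge2$. We observe i.i.d. points $Z_i=(X_i,Y_i)$ with density $p$ on $[0,1]^d\times[0,1]$. The marginals are unknown, and the null is $\delta:=p-p_Xp_Y=0$.

**Definition 1 (Alternatives).** The class $\mathcal P_\varepsilon$ consists of the densities $p\le L$ for which $\delta$ has $\gamma$-Hölder norm at most $L$ and $\|\delta\|_1\ge\varepsilon$.

The Hölder condition means that the derivatives of order up to $\lceil\gamma\rceil-1$ are bounded by $L$, and that those of the top order are $(\gamma+1-\lceil\gamma\rceil)$-Hölder with constant $L$.

**Independence Testing by Betting.** A *payoff* is a function $f(z,z')\in[-1,1]$ that changes sign when $y$ and $y'$ are exchanged. Every score $h$ with values in $[-1,1]$ yields the payoff
$$\Delta h(z,z')=\tfrac14\big[h(x,y)+h(x',y')-h(x,y')-h(x',y)\big].$$
Before round $t$, a player picks a payoff $f_t$ and a fraction $\lambda_t\in[-1,1]$. These may depend on $\mathcal F_{t-1}$, which contains the earlier observations and any external randomization. The wealth and the rejection time are
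$$\mathcal K_t=\prod_{i\le t}\big(1+\lambda_if_i(Z_{2i-1},Z_{2i})\big),\qquad \tau=\inf\{t:\mathcal K_t\ge1/\alpha\}.$$
Under the null, $(\mathcal K_t)$ is a nonnegative martingale, so $\mathbb P(\tau<\infty)\le\alpha$ by Ville's inequality. We keep $\alpha\in(0,1)$ fixed and let $\varepsilon\to0$. Tests may depend on $d,\gamma,L$ and $\varepsilon$.

**Definition 2 (Rates).** A family of tests *attains* $n(\varepsilon)$ if for every $\beta>0$ there is a constant $C$ such that, for all small $\varepsilon$, some test in the family satisfies
$$\inf_{p\in\mathcal P_\varepsilon}\mathbb P_p\big(\tau\le Cn(\varepsilon)\big)\ge1-\beta.$$
It *requires* $n(\varepsilon)$ if every choice of tests in the family and horizons $n=o(n(\varepsilon))$ satisfies
$$\inf_{p\in\mathcal P_\varepsilon}\mathbb P_p(\tau\le n)\le\alpha+o(1).$$

The benchmark rate is $n_\star=\varepsilon^{-2-(d+1)/(2\gamma)}$.

**Contributions.** Section 2 gives a lower bound for all regression-based tests and a version of Seq-R-IT that matches it. It also shows that the large scaling factors of this version are necessary. Section 3 shows that classification-based tests attain $n_\star$ and quantifies what they lose when the classifier is small.

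## 2 Regression-based Independence Testing

For a regressor $g:[0,1]^d\to[-1,1]$, a loss $\ell$ and a scaling factor $s$, the derandomized payoff of Seq-R-IT is
$$f^{\mathrm r}=-\Delta h,\qquad h(x,y)=\tanh\big(s\,\ell(g(x),y)\big).\tag{1}$$
Our lower bound covers a much larger family. Fix an integer $r\ge1$.

**Definition 3 (Regression-based tests).** A test is *regression-based* if each of its payoffs is of one of two types.

1. *Piecewise monotone.* For all $x,x',y'$, the interval $[0,1]$ splits into at most $r$ intervals on each of which $y\mapsto f(z,z')$ is monotone.
2. *Scored residual.* The payoff is $\Delta h$ with $h(x,y)=\psi(y-g(x))$, for arbitrary measurable $g:[0,1]^d\to[-1,1]$ and $\psi:\mathbb R\to[-1,1]$.

The second type contains (1) for every $s$ and every loss that is a function of the residual. It also covers another option mentioned in [12], which is to run a classifier or kernel two-sample test on the losses.

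The first type contains, with $r=1$, every odd monotone $[-1,1]$-valued function of the difference between swapped and observed losses, provided the loss is convex in the residual. More generally, suppose a payoff is given by a fixed formula built from arithmetic, comparisons, $\exp$ and $\log$. Its arguments may be $y$, $y'$, a fixed number of tuning parameters, and a fixed number of model outputs at $x$ and $x'$. Such a payoff is of the first type for some $r$. Indeed, the real exponential field is o-minimal [17], so definable families of functions have boundedly many monotone pieces [5, Chapter 3]. This covers, for example, joint prediction of a mean, a variance and several quantiles.

Define
$$n_{\mathrm r}=\begin{cases}\varepsilon^{-2-(d+2)/(2\gamma)}\big/\sqrt{\log(1/\varepsilon)},&\gamma>d/4,\\[2pt] \varepsilon^{-4-1/\gamma},&(d-1)/4<\gamma\le d/4,\\[2pt] n_\star,&\gamma\le(d-1)/4.\end{cases}$$
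Our main result is proved in Appendix A.4.

**Theorem 1.** *For every $d$, $\gamma$ and $r$:*

1. *Regression-based tests require $n_{\mathrm r}$ if $\gamma\ne d/4$. They require $n_{\mathrm r}/\log^2(1/\varepsilon)$ if $\gamma=d/4$.*
2. *Tests that use the payoff (1) with the squared loss and $|s_t|\asymp\varepsilon^{-2/\gamma}$ attain $n_{\mathrm r}$.*

For $\gamma>d/4$, the exponent is that of a testing problem in $d+2$ dimensions, so regression pays for the response twice. For Lipschitz alternatives on the square, it needs $\varepsilon^{-7/2}/\sqrt{\log(1/\varepsilon)}$ observations where $\varepsilon^{-3}$ suffice. For Lipschitz alternatives in general, the loss disappears exactly when $d\ge5$.

To see why, divide the cube into cells of side $1/k$, with $k\asymp\varepsilon^{-1/\gamma}$. Call the $k$ cells that share their $x$-range a *row*. A classifier can bet on all $k^{d+1}$ cells. The proof shows that a regression-based bet is worth no more than a bet on the most promising cell of each row.

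**Optimal Test.** Let $D=k^{d+1}$. Index the cells $Q_i\times I_j$ by $c=(i,j)$, where $Q_i=(i+[0,1)^d)/k$ and $I_j=[j/k,(j+1)/k)$. Let $y_j$ be the midpoint of $I_j$. Put $B(v)=1-\tanh(v^2)$ and
$$B_c(x,y)=\mathbf 1\{x\in Q_i\}\big[B(k(y-y_j))-B(k(y+1))\big].$$
The function $B$ is even, unimodal and at most $2e^{-2v^2}$. For $k\ge2$ we also have $B_c\ge1/2$ on cell $c$. Hence, on the cube,
$$B_c\ge0,\qquad \sum_cB_c\le4,\qquad \frac1{2D}\le\int B_c\le\frac3D.\tag{2}$$
Split the cells into $R\le D$ groups of size $G=\lceil D/R\rceil$, adding dummy cells with $B_c=0$ if needed. For Theorem 1, the groups are the rows.

> **Algorithm 1 (Betting on one cell per group).**
>
> **Training (no bets).** Use a fair coin to turn each pair into one labeled point: $(X,Y)$ with label $+1$, or $(X,Y')$ with label $-1$. Assign a point $z$ to cell $c$ with probability $B_c(z)/4$, and discard it with the remaining probability. Compute weights $w_c$ by one of two rules.
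>
> - *First-label rule with parameter $n$.* Use $\mathrm{Poisson}(n)$ pairs. In each group, the cell that receives the group's first point takes that point's label as its weight. All other weights are zero.
> - *Threshold rule with parameter $m$,* a multiple of $J=\lceil\log(2G)/6\rceil$. Use $m$ blocks of $\mathrm{Poisson}(D)$ pairs each. In each block, every cell records the label of its first point, or a fair sign if it receives none. Let $T_c$ be the sum of these $m$ signs. Call $c$ a *hit* if $|T_c|\ge u:=\sqrt{mJ}/2$. A hit has weight $\mathrm{sign}(T_c)$ divided by the number of hits in its group. All other weights are zero.
>
> **Betting.** In each later round, draw a fair sign $\sigma$. Select at most one cell from each group, choosing $c$ with probability $\max(\sigma w_c,0)$. Bet a fixed fraction $\lambda$ on $\Delta h$, where $h=\frac\sigma4\sum_{c\text{ selected}}B_c$.

When the groups are the rows, set $g=y_j$ on $Q_i$ if cell $(i,j)$ is selected, and $g=-1$ on $Q_i$ if row $i$ has no selected cell. Since $\Delta$ annihilates functions of $y$ alone,
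$$\Delta h=\tfrac14f^{\mathrm r}\quad\text{with the squared loss and } s=\sigma k^2.\tag{3}$$
A negative scaling factor is a bet against the regressor. The regressor does not estimate $\mathbb E[Y\mid X]$. It points at a response value that has appeared unusually often or unusually rarely.

Polynomially smaller scaling factors fail for every learning algorithm.

**Proposition 1.** *Fix $0<\eta<2/\gamma$. Tests that use (1) with the squared loss and $|s_t|\le\varepsilon^{-2/\gamma+\eta}$ for all $t$ require $\varepsilon^{-q}$ for every $q>0$.*

The alternative in the proof (Appendix A.4) has a uniform response. For such a response, the oracle scaling factor of [12] is bounded by an absolute constant, so that choice attains no polynomial rate.

## 3 Classification-based Independence Testing

A test is *classification-based* if its payoffs have the form $\Delta h_t$, as in Seq-C-IT. We say that it has *size $\varepsilon^{-\kappa}$* if every $h_t$ belongs to a class $\mathcal G$, fixed in advance, with
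$$\log|\mathcal G|\le\varepsilon^{-\kappa}\log(1/\varepsilon).$$
This describes any architecture with about $\varepsilon^{-\kappa}$ weights of $\log(1/\varepsilon)$ bits each. The training procedure is unrestricted. For $0<\kappa<(d+1)/\gamma$, let
$$n_\kappa=\begin{cases}\varepsilon^{-2-(d+1)/\gamma+\kappa/2}\big/\sqrt{\log(1/\varepsilon)},&\kappa<4,\\[2pt] \max\{\varepsilon^{-4-(d+1)/\gamma+\kappa},\,n_\star\},&\kappa\ge4.\end{cases}$$
The next result is proved together with Theorem 1.

**Theorem 2.** *For every $d$, $\gamma$ and $0<\kappa<(d+1)/\gamma$:*

1. *Level-$\alpha$ tests of any kind require $n_\star$, and classification-based tests attain it.*
2. *Classification-based tests of size $\varepsilon^{-\kappa}$ attain $n_\kappa$. They require $n_\kappa$ if $\kappa\ne4$, and $n_\kappa/\log^2(1/\varepsilon)$ if $\kappa=4$.*

The lower bound in the first claim is classical, and we include it for completeness. Note that $n_{\mathrm r}=n_{d/\gamma}$. A regressor of unlimited size is therefore worth a classifier with one parameter per row. The theorem also shows that for $\gamma<(d+1)/4$, a rate-optimal classifier needs $\varepsilon^{-\kappa}\ge n_\star$, that is, as many parameters as observations.

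**Remark 1.** For uniformity testing on $D$ symbols with $M$ bits of memory, Diakonikolas et al. [4] obtain the rate $D\log D/(M\varepsilon^4)$ over a range of $M$. This has the same form as our branch $\kappa>4$. The first-label rule is a relative of their bipartite collision tester, and their lower bound also applies Chernoff's inequality to each possible state. Their lower bound limits what the tester remembers. Our learner may keep all the data and deploy a new model in every round, so that bound does not apply. Our branch $\kappa<4$ has the square-root form known from testing under communication constraints [1]. The device behind the threshold rule, encoding the index of an unusually large observation, appears in [7].

## 4 Conclusion

Over Hölder alternatives, the payoff of Seq-R-IT is as good as any regression-based bet once it is scaled and trained appropriately. The whole family nevertheless falls polynomially short of classification whenever $d<4\gamma+1$.

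The results have the following limits.

1. A factor $\log^2(1/\varepsilon)$ separates our bounds at $\gamma=d/4$ and at $\kappa=4$.
2. Algorithm 1 is tuned to $(\gamma,L,\varepsilon)$. We have not determined the cost of adaptation.
3. The bounds concern the worst case. They leave room for regression to do well on narrower alternatives, such as the Gaussian linear model in [12].

---

# Appendix

## A Proofs

The symbols $C$, $\lesssim$ and $\asymp$ refer to constants that do not depend on $\varepsilon$, on $p$, or on the test. We take $\varepsilon$ sufficiently small throughout. Norms without a subscript are Euclidean for vectors and Lebesgue $L^2$ for functions.

We treat the two theorems together by setting $\kappa=d/\gamma$ for regression. With $k\asymp\varepsilon^{-1/\gamma}$, $D=k^{d+1}$ and $N=\varepsilon^{-\kappa}$,
$$n_\star\asymp\frac{\sqrt D}{\varepsilon^2},\qquad n_\kappa\asymp\begin{cases}D/(\varepsilon^2\sqrt{N\log k}),&\kappa<4,\\ \max\{D/(N\varepsilon^4),\,n_\star\},&\kappa\ge4.\end{cases}$$
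For regression, $N/D\asymp1/k$.

### A.1 Auxiliary Results

We use two classical inequalities.

- **Ville's inequality [16].** A nonnegative supermartingale that starts at 1 ever reaches $a>0$ with probability at most $1/a$.
- **Bernstein's inequality for band-limited functions.** If $F$ is bounded and its Fourier transform is supported in $[-W,W]$, then $\|F^{(m)}\|_\infty\le W^m\|F\|_\infty$.

### A.2 Supporting Lemmas for the Lower Bounds

We use the random-sign prior of [8, 10]. Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\varphi(1-v)=-\varphi(v)$. Write
$$\Phi(\xi)=\prod_{l\le d}\varphi(\xi_l),\qquad \varphi_j(y)=\varphi(ky-j),\qquad \varphi_c(x,y)=\Phi(kx-i)\,\varphi_j(y).$$
Take $k$ divisible by 4. In this subsection, sums over $c$ or $j$ run over $k/4\le j<3k/4$. For independent fair signs $\theta_c$, let
$$p_\theta=1+A\sum_c\theta_c\varphi_c,\qquad A=2\varepsilon/\|\varphi\|_1^{d+1}\le1/2.$$
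The marginals are uniform, $\|\delta\|_1=\varepsilon$, and the Hölder norm of $\delta$ is $O(Ak^\gamma)$. Thus $p_\theta\in\mathcal P_\varepsilon$ for a suitable $k\asymp\varepsilon^{-1/\gamma}$. Probabilities in this subsection refer to the mixture over $\theta$.

For a horizon $n$, let $\nu=2n/D$. We restrict $n$ and define $\bar u$ as follows.

| Case | Horizon | $\bar u^2$ |
|---|---|---|
| $\kappa<4$ | $n=o\big(D/(\varepsilon^2\sqrt{N\log k})\big)$ | $(\nu+\log k)\log k$ |
| $\kappa=4$ | $n=o\big(D/(N\varepsilon^4\log^2k)\big)$ | $(\nu+\log k)\log k$ |
| $\kappa>4$ | $n=o\big(D/(N\varepsilon^4)\big)$ | $1$ |

In each case, substitution gives
$$nA^4\bar u^2N/D\to0,\qquad A^2(\nu+\log k)\to0.\tag{4}$$
If $\kappa>4$, then also $\nu\le k^{-\eta}$ for some fixed $\eta>0$.

Given $\mathcal F_{t-1}$, the signs $\theta_c$ are independent, with means
$$AS_c=\tanh\Lambda_c,\qquad \Lambda_c=\sum_{l\le2(t-1)}\operatorname{artanh}\big(A\varphi_c(Z_l)\big).$$
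This defines the vector $S$, whose dependence on $t$ we suppress.

Every cell has probability $1/D$ under every $p_\theta$. Let $n_c$ be the number of the first $2n$ observations that fall in cell $c$. Then $|S_c|\le2n_c$ for $t\le n$. Let $\mathcal A=\{\max_cn_c\le\bar n\}$, where $\bar n=C(\nu+\log k)$ if $\kappa\le4$ and $\bar n=\lceil(d+2)/\eta\rceil$ if $\kappa>4$. We have $\mathbb P(\mathcal A)\to1$. This follows from Chernoff's bound in the first case, for large $C$, and from $\mathbb P(n_c\ge\bar n)\le\nu^{\bar n}$ in the second.

**Lemma 3.** *There is a constant $C$ such that for every $t\le n$, every fixed vector $v$ and every integer $M\ge1$,*
$$\mathbb P\big(\mathcal A\cap\{|\langle S,v\rangle|>C\bar u\sqrt M\,\|v\|\}\big)\le2k^{-M}.$$

*Proof.* Assume $\|v\|=1$, and condition on the cell indices of all $2n$ observations. The $S_c$ are then independent. Each is symmetric, as one sees by flipping $\theta_c$ and reflecting the responses within the cell.

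(a) Suppose $\kappa\le4$. Given $\theta_c$, the variable $\Lambda_c/A$ is a sum of at most $n_c$ independent terms in $[-2,2]$, with means at most $2A$ in absolute value. Symmetry, Hoeffding's lemma and (4) give, on $\mathcal A$,
$$\mathbb Ee^{\zeta S_c}=\mathbb E\cosh(\zeta S_c)\le\mathbb E\cosh(\zeta\Lambda_c/A)\le e^{2n_c\zeta^2}\cosh(2An_c\zeta)\le e^{4\bar n\zeta^2}.$$
Hence $|\langle S,v\rangle|$ exceeds $4\sqrt{\bar nM\log k}$ with conditional probability at most $2k^{-M}$.

(b) Suppose $\kappa>4$. On $\mathcal A$, the $M$ coordinates of $v$ that are largest in absolute value contribute at most $2\bar n\sqrt M$. Let $v'$ be the remainder, so that $\|v'\|_\infty\le M^{-1/2}$. Put
$$\zeta=\frac{\eta\sqrt M\log k}{4\bar n},\qquad x_c=2\bar n\zeta|v'_c|\le\frac\eta2\log k.$$
On $\mathcal A$, the variable $S_c$ is symmetric, bounded by $2\bar n$, and zero when $n_c=0$. The conditional mean of $e^{\pm\zeta v'_cS_c}$ is therefore at most $(\cosh x_c)^{n_c}$. Averaging over the multinomial counts and using $\cosh x-1\le x^2e^{|x|}$, we get
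$$\mathbb E\big[\mathbf 1_{\mathcal A}e^{\pm\zeta\langle S,v'\rangle}\big]\le\exp\Big(\nu\sum_c(\cosh x_c-1)\Big)\le\exp\big(\eta^2k^{-\eta/2}M\log^2k\big)\le e^M.$$
Markov's inequality at the level $8\bar n\sqrt M/\eta$ completes the proof. ∎

**Lemma 4.** *If $F:[0,1]\to[-1,1]$ has at most $r$ monotone pieces, then $\sum_j|\int F\varphi_j|\le3\sqrt{2r/k}\,\|F\|$.*

*Proof.* First suppose that $F$ is nonnegative and nondecreasing on an interval with right endpoint $b$, and zero elsewhere. Since $\int\varphi_j=0$, an interval $I_j$ to the left of $b-1/k$ contributes at most $1/k$ times the increment of $F$ over it. These contributions telescope to at most $F(b-1/k)/k\le k^{-1/2}\|F\|$. At most two other intervals contribute, each by at most $k^{-1/2}\|F\|$.

A general $F$ is a sum of at most $2r$ disjointly supported functions of this kind, up to signs and reflections. Cauchy–Schwarz gives the claim. ∎

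The next lemma bounds the expected gain of every permitted bet.

**Lemma 5.** *Consider either all regression-based payoffs, or all payoffs $\Delta h$ with $h$ in a fixed class of size $\varepsilon^{-\kappa}$. There is a deterministic $e_0=o(1/n)$ such that, with probability tending to one, every such $f$ and every $t\le n$ satisfy*
$$\big|\mathbb E[f(Z_{2t-1},Z_{2t})\mid\mathcal F_{t-1}]\big|\le CA^2\bar u\sqrt{N/D}\,\|f\|+e_0.\tag{5}$$

*Proof.* Let $\Xi=\sum_cS_c\varphi_c$. We repeatedly use that $n$, $\bar u$ and $D$ are bounded by powers of $k$.

**Step 1: piecewise monotone payoffs.** Apply Lemma 3 to the coordinate vectors, with $M$ a large constant. With probability tending to one, $\max_c|S_c|\lesssim\bar u$ for all $t\le n$.

Let $\bar p=1+A^2\Xi\in[1/2,3/2]$. The conditional density of the next pair is
$$1+A^2\Xi(z)\bar p(z')+A^2\Xi(z')+A^2\sum_c(1-A^2S_c^2)\varphi_c(z)\varphi_c(z').$$
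We integrate $f$ against each term.

- The first term gives zero by antisymmetry.
- For the second, fix $(x,z')$, apply Lemma 4 in $y$, and then use Cauchy–Schwarz in $(x,z')$. The result is $O(A^2\bar uk^{-1/2}\|f\|)$.
- The third is bounded in the same way, since antisymmetry makes $f$ piecewise monotone in $y'$.
- The fourth has norm at most $A^2D^{-1/2}$, so it contributes at most $A^2k^{-1/2}\|f\|$.

**Step 2: a finite class.** Since the marginals are uniform, the conditional mean of $f=\Delta h$ is $\frac12A^2\int h\,\Xi$. Let $h^\circ$ be $h$ minus its projection onto sums of a function of $x$ and a function of $y$. The four terms of $\Delta h=\Delta h^\circ$ are orthogonal, so $\|f\|=\|h^\circ\|/2$.

The vector $v$ with entries $\int h\varphi_c=\int h^\circ\varphi_c$ has norm at most $2\|f\|/\sqrt D$ by Bessel's inequality. Moreover, $\int h\,\Xi=\langle S,v\rangle$. Apply Lemma 3 with $M=\lceil CN\rceil$, and take a union bound over $h\in\mathcal G$ and $t\le n$.

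**Step 3: decomposing a scored residual.** Let $h(x,y)=\psi(y-g(x))$ and $f=\Delta h$, and set $\psi=0$ outside $[-1,2]$. By the first sentence of Step 2, it suffices to prove
$$\Big|\int h\,\Xi\Big|\lesssim\bar uk^{-1/2}\|f\|+o(1/n).\tag{6}$$
For independent uniform $X,X',Y$,
$$8\|f\|^2=\mathbb E\operatorname{Var}\big[\psi(Y-g(X))-\psi(Y-g(X'))\mid X,X'\big].$$
So there is $\bar a\in[-1,1]$ such that the standard deviation $\varsigma(a)$ of $\psi(Y-a)-\psi(Y-\bar a)$ satisfies
$$\int\varsigma(g(x))^2\,dx\le8\|f\|^2.\tag{7}$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V_0$ be the Fourier multiplier $\chi(\cdot/k)$. For $l\ge1$, let $V_l$ be the multiplier $\chi(\cdot/(2^lk))-\chi(\cdot/(2^{l-1}k))$. Then $\psi=\sum_l\psi_l$ in $L^2$, where $\psi_l=V_l\psi$. Given numbers $a_i\in[-1,1]$, one for each row, define
$$v^l_{ij}=\int\big[\psi_l(y-a_i)-\psi_l(y-\bar a)\big]\varphi_j(y)\,dy.$$
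Substitute $x=(i+\xi)/k$ and use $\int\Phi=0$. With $a_i=g((i+\xi)/k)$, this gives
$$\int h\,\Xi=k^{-d}\int_{[0,1]^d}\Phi(\xi)\sum_{l\ge0}\langle S,v^l\rangle\,d\xi.\tag{8}$$

**Step 4: the norm of $v^l$.** Fix a large constant $P$ and let $\epsilon_l=(2^lk)^{-P}$. For a unit vector $(t_j)$, the function $F=\sum_jt_j\varphi_j$ is supported in $[1/4,3/4]$ and has integral zero. It satisfies $\|F\|\le k^{-1/2}$ and $\|F''\|\lesssim k^{3/2}$. Therefore
$$\int V_lF=0,\qquad \|V_lF\|\lesssim4^{-l}k^{-1/2},\qquad\int_{\mathbb R\setminus[0,1]}|V_lF|\lesssim\epsilon_l.$$
The middle bound follows from Plancherel's identity. The last holds because the kernel of $V_l$ is one of two fixed Schwartz functions, rescaled to width $(2^lk)^{-1}$.

Let $W(y)=\psi(y-a_i)-\psi(y-\bar a)$, and let $\bar W$ be its mean on $[0,1]$. The operator $V_l$ is self-adjoint and commutes with shifts, so
$$\sum_jt_jv^l_{ij}=\int_{\mathbb R}(W-\bar W)\,V_lF.$$
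Split this integral over $[0,1]$ and its complement, and use $|W-\bar W|\le4$ on the latter. Maximizing over $(t_j)$ gives
$$\|v^l_{i\cdot}\|\lesssim4^{-l}k^{-1/2}\varsigma(a_i)+\epsilon_l.\tag{9}$$

**Step 5: a net for $v^l$.** Each $\psi_l$ is bounded by a constant and band-limited to $[-2^{l+1}k,2^{l+1}k]$. By Bernstein's inequality, its Taylor polynomial of degree $\lceil C2^lk\rceil$ is within $O(e^{-2^lk})\lesssim\epsilon_l$ of it on $[-2,2]$. A volume bound in this space of polynomials gives a uniform $O(\epsilon_l)$-net for all possible $\psi_l$, of log-cardinality $O(2^lk\log(2^lk))$.

Also round $\bar a$ and the $k^d$ numbers $a_i$ to a grid of mesh $\epsilon_l/(2^lk)$. The set of all possible vectors $v^l$ then has a deterministic entrywise $O(\epsilon_l)$-net of log-cardinality $O(4^lk^d\log k)$.

Apply Lemma 3 to this net with $M=\lceil C4^lk^d\rceil$. The failure probabilities sum to $o(1)$ over the net, over $l\ge0$ and over $t\le n$. Now use (9) and $\|S\|_1\le4n$. With probability tending to one, for all $l$, $t$, $\psi$, $\bar a$ and $(a_i)$,
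$$|\langle S,v^l\rangle|\lesssim2^{-l}\bar uk^{(d-1)/2}\Big(\sum_i\varsigma(a_i)^2\Big)^{1/2}+(2^l\bar uD+n)\,\epsilon_l.$$
For large $P$, the last term sums over $l$ to $o(1/n)$. By (7) and Cauchy–Schwarz, $\int(\sum_i\varsigma(a_i)^2)^{1/2}d\xi\le\sqrt8\,k^{d/2}\|f\|$. Substituting in (8) proves (6). ∎

### A.3 Supporting Lemmas for the Upper Bounds

Let $p\in\mathcal P_\varepsilon$ and $\delta_c=\int B_c\,\delta$. All limits in this subsection are uniform in $p$. We start with an $L^1$ variant of the standard binning lemma for Hölder functions; compare [3].

**Lemma 6.** *If $k=\lceil C_0\varepsilon^{-1/\gamma}\rceil$ for a large enough constant $C_0$, then $\sum_c|\delta_c|\ge\varepsilon/4$.*

*Proof.* We first show that for every shift $v$,
$$\int|\delta(z+v)-\delta(z)|\,dz\lesssim\big(\|v\|\varepsilon^{-1/\gamma}\big)^{\gamma\wedge1}\|\delta\|_1,\tag{10}$$
where the integral is over those $z$ for which both points lie in the cube. For $\gamma\le1$, this follows from the Hölder condition and $\|\delta\|_1\ge\varepsilon$.

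For $\gamma>1$, partition the cube into subcubes $Q$ of side $a=1/\lceil\varepsilon^{-1/\gamma}\rceil$. On each $Q$, a Taylor polynomial $T$ satisfies $|\delta-T|\lesssim a^\gamma$ and $|\nabla\delta-\nabla T|\lesssim a^{\gamma-1}$. Equivalence of norms on polynomials gives $\int_Q|\nabla T|\lesssim a^{-1}\int_Q|T|$. Hence
$$\|\nabla\delta\|_1\lesssim a^{-1}(\|\delta\|_1+a^\gamma)\lesssim\varepsilon^{-1/\gamma}\|\delta\|_1,$$
which implies (10).

Now draw $U$ uniformly from the cube. Given that $U$ lies in cell $c$, draw $U'$ with density $B_c/\int B_c$. By (2) and the Gaussian decay of $B$, their joint density is $O(De^{-k^2\|z-z'\|^2})$. So (10) yields $\mathbb E|\delta(U)-\delta(U')|\le\|\delta\|_1/2$ for large $C_0$. Therefore
$$\|\delta\|_1=\mathbb E|\delta(U)|\le\tfrac12\|\delta\|_1+\mathbb E\big|\mathbb E[\delta(U')\mid U]\big|\le\tfrac12\|\delta\|_1+2\sum_c|\delta_c|.\qquad∎$$

Fix this $k$. A training pair is assigned to cell $c$ with probability $\pi_c=\frac18\int B_c(p+p_Xp_Y)\lesssim1/D$. The mean of its label times the indicator of this assignment is $\delta_c/8$. By Poissonization, different cells receive independent streams of points. Below, $(1-e^{-n\pi})/\pi$ is read as $n$ when $\pi=0$.

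**Lemma 7.** *Each of the following holds with probability tending to one.*

(a) *If $\min(n,R)\,\varepsilon^2\to\infty$, the first-label rule gives*
$$\sum_cw_c\delta_c\gtrsim\min(n,R)\,\varepsilon^2/D,\qquad\sum_c|w_c|\le2\min(n,R).$$

(b) *Suppose that $G=1$ or that $G$ is at least a fixed positive power of $k$. If $u\varepsilon\le1$ and $Ru^2\varepsilon^2\to\infty$, the threshold rule gives*
$$\sum_cw_c\delta_c\gtrsim Ru\varepsilon^2/D,\qquad\sum_c|w_c|\le R.$$

*Proof.* Write $\mathcal M=\sum_cw_c\delta_c$.

(a) For a group $\Gamma$, let $\pi_\Gamma=\sum_{c\in\Gamma}\pi_c\lesssim1/R$. Then $\rho_\Gamma:=(1-e^{-n\pi_\Gamma})/\pi_\Gamma\gtrsim\min(n,R)$. For $c\in\Gamma$, we have $\mathbb Ew_c=\rho_\Gamma\delta_c/8$ and $\mathbb Ew_c^2=\rho_\Gamma\pi_c$. The groups are independent, and each has at most one nonzero weight. By Lemma 6 and Cauchy–Schwarz,
$$\mathbb E\mathcal M=\frac18\sum_\Gamma\sum_{c\in\Gamma}\rho_\Gamma\delta_c^2\gtrsim\frac{\min(n,R)\,\varepsilon^2}{D},\qquad\operatorname{Var}\mathcal M\le\sum_\Gamma\sum_{c\in\Gamma}\rho_\Gamma\pi_c\delta_c^2\lesssim\frac{\mathbb E\mathcal M}D.$$
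Chebyshev's inequality gives the first bound. For the second, the number of nonzero weights is at most $R$ and at most the $\mathrm{Poisson}(n)$ number of pairs.

(b) The second bound holds by construction. The signs recorded by cell $c$ are i.i.d. with mean
$$b_c=\frac{1-e^{-D\pi_c}}{\pi_c}\cdot\frac{\delta_c}8.$$
Thus $b_c$ has the sign of $\delta_c$, and $|b_c|\asymp D|\delta_c|$. By Lemma 6, the average $\bar b$ of $|b_c|$ over the $RG\le2D$ cells satisfies $\bar b\gtrsim\varepsilon$.

**Step 1: hits.** Let $\omega_c$ be the probability that $c$ is a hit. Relative to fair signs, the law of $|T_c|$ has density proportional to $\cosh(|T_c|\operatorname{artanh}|b_c|)$. This family has monotone likelihood ratios, so $\omega_c$ is a nondecreasing function of $|b_c|$.

By the Paley–Zygmund inequality, a sum of $m/J$ fair signs is at least $\frac12\sqrt{m/J}$ with probability at least $3/32$. Requiring this of $J$ disjoint sums gives $\omega_c\ge e^{-3J}\gtrsim G^{-1/2}$. The expected number of hits in a group is therefore $H_\Gamma=\sum_{c\in\Gamma}\omega_c\gtrsim\sqrt G$.

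With probability tending to one, every group has $O(H_\Gamma)$ hits. This is automatic for $G=1$. Otherwise it follows from Chernoff's bound and a union bound.

**Step 2: the signal in the hits.** Put $v_c=|b_c|\tanh(u|b_c|)$ and
$$V=\sum_\Gamma H_\Gamma^{-1}\sum_{c\in\Gamma}v_c\mathbf 1\{c\text{ is a hit}\}.$$
Both $v_c$ and $\omega_c$ increase with $|b_c|$, so Chebyshev's sum inequality gives $\mathbb EV\ge G^{-1}\sum_cv_c$. The cells with $|b_c|\ge\bar b/2$ carry at least half of $\sum_c|b_c|$. Hence
$$\mathbb EV\ge\tfrac12R\,\bar b\tanh(u\bar b/2)\gtrsim Ru\varepsilon^2.$$

Next we show that $(1-\omega_c)|b_c|\le4u/m$. This is clear if $|b_c|\le2u/m$. Otherwise, Hoeffding's inequality bounds the left side by $|b_c|e^{-mb_c^2/8}\le2/\sqrt m\le4u/m$. Since $u^2/m=J/4\lesssim\sqrt G$, independence of the cells yields
$$\operatorname{Var}V\le\max_{\Gamma,\,c\in\Gamma}\frac{(1-\omega_c)|b_c|}{H_\Gamma}\;\mathbb EV\lesssim\frac{\mathbb EV}u.$$
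As $u\,\mathbb EV\to\infty$, we have $V\ge\mathbb EV/2$ with probability tending to one.

**Step 3: the signs.** Condition on all the $|T_c|$, which determine $V$ and all the $|w_c|$. The signs of the hits are then independent. For a hit, $\mathrm{sign}(T_c)\,\mathrm{sign}(\delta_c)$ has mean $\tanh(|T_c|\operatorname{artanh}|b_c|)\ge\tanh(u|b_c|)$. On the events of Steps 1 and 2, the conditional mean of $\mathcal M$ is thus at least
$$\mathcal M_0=\sum_c|w_c||\delta_c|\tanh(u|b_c|)\gtrsim V/D\gtrsim Ru\varepsilon^2/D.$$
Using $x\operatorname{sech}^2x\le\tanh x$ for $x\ge0$, the conditional variance is at most
$$\sum_c|w_c|\,\delta_c^2\operatorname{sech}^2(u|b_c|)\lesssim\frac{\mathcal M_0}{uD}.$$
Since $uD\mathcal M_0\to\infty$, Chebyshev's inequality completes the proof. ∎

**Lemma 8.** *Let $\mu$ and $\bar R$ be deterministic positive numbers with $\mu D/\bar R\to0$. There is $\lambda\in(0,1/2]$ with the following property. Given any weights with $\sum_cw_c\delta_c\ge\mu$ and $\sum_c|w_c|\le\bar R$, Algorithm 1 rejects within $O(\bar R/(D\mu^2))$ betting rounds with probability at least $1-\beta/2$.*

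*Proof.* Given the weights, the payoffs are i.i.d. The random score satisfies $|h|\le1$ and $\mathbb Eh=\frac18\sum_cw_cB_c$. By (2), $\mathbb E\int h^2\le\mathbb E\int|h|\le\bar R/D$. Both $p$ and $p_Xp_Y$ are bounded by $L^2$, so
$$\mathbb E\Delta h=\frac12\,\mathbb E\int h\,\delta\ge\frac\mu{16},\qquad\mathbb E(\Delta h)^2\le v:=\frac{L^2\bar R}D.$$
Take $\lambda=\mu/(32v)$, which tends to zero, and put $F=\lambda\Delta h$. Then $\log(1+F)\ge F-F^2$. The right side has mean at least $\lambda^2v$ and variance at most $9\lambda^2v/4$. By Chebyshev's inequality, the log-wealth after $T$ rounds is at least $T\lambda^2v/2$, except with probability $9/(T\lambda^2v)$. Choose $T$ to be a large constant multiple of $1/(\lambda^2v)\asymp\bar R/(D\mu^2)$. ∎

### A.4 Proofs for Sections 2 and 3

**Proof of the lower bounds in Theorems 1 and 2.** First consider arbitrary tests. The chi-squared divergence between the mixture of Appendix A.2 and the uniform law, on $2n$ observations, satisfies
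$$1+\chi^2=\mathbb E_{\theta,\theta'}\Big(1+A^2\sum_c\theta_c\theta'_c\|\varphi_c\|^2\Big)^{2n}\le\cosh(2nA^2/D)^D\le e^{2n^2A^4/D}.$$
This tends to 1 when $n=o(n_\star)$. So all level-$\alpha$ tests require $n_\star$.

It remains to treat the horizons in the table of Appendix A.2. Let $w=CA^2\bar u\sqrt{N/D}$ be the coefficient in (5). By (4), $nw^2\to0$. Modify the test so that it does not bet in any round in which (5) fails for $f_t$. This modification is predictable. By Lemma 5, it changes the first $n$ rounds with probability $o(1)$.

Fix $\rho\in(0,1)$. Taylor's theorem gives
$$(1+x)^\rho\le1+\rho x-\rho(1-\rho)x^2/8\qquad\text{for }|x|\le1.$$
The conditional density of the next pair is at least $(1-A)^2\ge1/4$. Therefore $F=\lambda_tf_t$ satisfies
$$\mathbb E[(1+F)^\rho\mid\mathcal F_{t-1}]\le1+e_0+\rho w\|F\|-\frac{\rho(1-\rho)}{32}\|F\|^2\le1+e_1,$$
where $e_1=e_0+8w^2/(1-\rho)=o(1/n)$. Thus $\mathcal K_t^\rho/(1+e_1)^t$, $t\le n$, is a supermartingale under the mixture. Ville's inequality shows that the original test has $\mathbb P(\tau\le n)\le\alpha^\rho+o(1)$. The smallest power over $\theta$ is at most this average. Letting $\rho\uparrow1$ proves the claims. ∎

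**Proof of the upper bounds in Theorems 1 and 2.** We choose the groups in Algorithm 1 as follows.

- For regression, use the $R=k^d$ rows. By (3), every bet has the required form.
- For size $\varepsilon^{-\kappa}$, take $R=\lfloor N/C\rfloor$. At most $2(G+1)^R$ scores can occur, which respects the size constraint for large $C$.
- For unrestricted classification, take $R=D$.

In the first two settings, $R\asymp N$ and $G$ is at least a fixed positive power of $k$.

If $\kappa<4$, use the threshold rule, with $m$ the least multiple of $J$ that is at least $n_\kappa/D$. This ratio grows polynomially, while $J\asymp\log k$, so $mD\asymp n_\kappa$. It follows that $u^2\varepsilon^2\asymp\sqrt{(\log k)/R}$, and the conditions of Lemma 7(b) hold. By Lemma 8, the number of betting rounds is of order at most
$$\frac D{Ru^2\varepsilon^4}\asymp\frac D{\varepsilon^2\sqrt{R\log k}}\asymp n_\kappa.$$

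If $\kappa\ge4$, use the first-label rule with $n=n_\kappa$. Both $R\varepsilon^2$ and $n\varepsilon^2$ tend to infinity. By Lemmas 7(a) and 8, the number of betting rounds is of order at most
$$\frac D{\min(n,R)\,\varepsilon^4}\lesssim\max\Big\{\frac{n_\star^2}{n},\frac D{N\varepsilon^4}\Big\}\lesssim n_\kappa.$$

In the third setting, $G=J=1$. If $n_\star\le D$, use the first-label rule with $n=n_\star$. It needs $O(D/(n_\star\varepsilon^4))=O(n_\star)$ betting rounds. Otherwise, use the threshold rule with $m=\lceil n_\star/D\rceil$. Then $u^2\varepsilon^2\asymp D^{-1/2}$, and $O(1/(u^2\varepsilon^4))=O(n_\star)$ betting rounds suffice.

In every case $\mu D/\bar R\lesssim\varepsilon$, as Lemma 8 requires. The training length is Poisson with mean of the claimed order, and it is at most twice its mean with probability tending to one. The total failure probability is at most $\beta/2+o(1)$. ∎

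**Proof of Proposition 1.** With $\varphi$ as in Appendix A.2, let
$$p(x,y)=1+A\varphi(x_1)\varphi(y)\cos(2\pi ky).$$
The marginals are uniform by symmetry. Also $\|\delta\|_1\asymp A$, and the Hölder norm of $\delta$ is $O(Ak^\gamma)$. So $p\in\mathcal P_\varepsilon$ for a suitable $A\asymp\varepsilon$ and integer $k\asymp\varepsilon^{-1/\gamma}$.

The $l$-th derivative of $y\mapsto\tanh(s(y-a)^2)$ is $O(|s|^{l/2})$, uniformly in $a$. Integrating by parts $P$ times in $y$ gives, for every regressor,
$$|\mathbb E_pf^{\mathrm r}|\lesssim\Big(\frac{1+\sqrt{|s|}}k\Big)^P\lesssim\varepsilon^{\eta P/2}.$$
Hence $\mathcal K_t/(1+C\varepsilon^{\eta P/2})^t$ is a supermartingale under $p$. Take $P>2q/\eta$. Ville's inequality then gives $\mathbb P_p(\tau\le\varepsilon^{-q})\le\alpha+o(1)$. ∎
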